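# Minimizing weighted lateness penalties on a single machine with equal-length jobs and equally ordered release and due dates

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the scheduling of equal-length jobs whose release dates and due dates are equally ordered. The objective is $\sum w_j f(C_j-d_j)$, where $f$ is a fixed nondecreasing penalty function and the data are rational. Van den Akker, Diepen, and Hoogeveen showed that the time-indexed LP-relaxation solves this problem for tardiness, late jobs, and late work. We determine how far their result extends. The relaxation is exact on all such instances if and only if $f$ has log-concave increments. Our main result is that, for every other $f$ that is locally Hölder continuous and efficiently computable, the problem is strongly $\mathcal{NP}$-hard on a single machine, even if $d_j-r_j$ is the same for all jobs. This covers $\sum w_jT_j^\alpha$ for every rational $0<\alpha<1$. It also covers every continuous, piecewise linear penalty with rational coefficients other than tardiness and capped tardiness, up to shifting and scaling.

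**Keywords** Common processing time · Time-indexed formulation · Log-concavity · Computational complexity

## 1 Introduction

We are given $n$ jobs $J_1,\ldots,J_n$, each of which needs an uninterrupted period of length $p$ on a single machine. Job $J_j$ has a release date $r_j$, a due date $d_j$, and a weight $w_j\ge0$. A *penalty function* is a nondecreasing function $f:\mathbb R\to\mathbb R$ that is zero on $(-\infty,0]$ but not everywhere. We seek a feasible schedule whose completion times $C_j$ minimize

$$\sum_{j=1}^n w_j f(C_j-d_j).$$

In the notation of Graham et al. (1979) this is $1|r_j,p_j=p|\sum w_jf(C_j-d_j)$. The function $f$ is not part of the input. Since it fixes a unit of time, we allow rational data. Writing $x^+=\max\{0,x\}$, we obtain tardiness from $f(x)=x^+$ and late jobs from the unit step function. Late work is the *capped tardiness* $\min\{x^+,b\}$ with $b=p$.

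The dates are *equally ordered* if no two jobs have $d_i<d_j$ and $r_i>r_j$. Two jobs that satisfy these inequalities and also $w_i<w_j$ form a *complicating pair*. Building on Verma and Dessouky (1998), van den Akker et al. (2010) show that the time-indexed LP-relaxation solves the weighted tardiness problem when there is no complicating pair. They obtain the same result for weighted late jobs and weighted late work when the dates are equally ordered. Their results hold for $m$ identical, parallel machines too.

Several other polynomial cases are known. Baptiste (1999) solves $1|r_j,p_j=p|\sum w_jU_j$ by dynamic programming. Nondecreasing cost functions whose pairwise differences are monotone are handled by Baptiste (2000) for fixed $m$ and by Kravchenko and Werner (2009) for arbitrary $m$. On the negative side, Crama and Spieksma (1996) prove $\mathcal{NP}$-hardness for one machine when each job has its own arbitrary table of costs. Heeger and Molter (2024) prove it for the number of late jobs when $m$ is part of the input. Neither reduction applies to one machine with one fixed penalty function and equally ordered dates.

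In this paper we show that the three objectives of van den Akker et al. (2010) owe their behavior to one property: their increments are log-concave. The exchange argument of these authors extends to every $f$ with this property, and for every other $f$ the relaxation fails on an instance with four jobs. Our main result is the corresponding lower bound for all algorithms. If $f$ lacks the property and is locally Hölder continuous and efficiently computable, then the single-machine problem with equally ordered dates is strongly $\mathcal{NP}$-hard. For example, the polynomial cases of weighted tardiness do not survive if the penalty rate rises by one percent after one unit of delay. The reduction chooses $p$ and the common value of $d_j-r_j$, and the latter may be smaller than $p$.

The paper is organized as follows. Section 2 contains the formulation and the definitions. In Sect. 3 we round non-double-nested solutions, and in Sect. 4 we apply this to penalties with log-concave increments. In Sect. 5 we give small examples on which the relaxation fails. The hardness result is proved in Sect. 6, which can be read directly after Sect. 2. We conclude in Sect. 7.

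## 2 Problem formulation

Since $f$ is nondecreasing, some optimal schedule has all its completion times in $\mathcal T=\{r_i+kp \mid 1\le i,k\le n\}$. For each $t\in\mathcal T$ with $t\ge r_j+p$ we use a variable $x_{j,t}$ with cost $c_j(t)=w_jf(t-d_j)$. The LP-relaxation for $m$ machines is

$$\min \sum_{j}\sum_t c_j(t)x_{j,t}$$

subject to

$$\sum_t x_{j,t}=1\quad\text{for all } j, \tag{1}$$

$$\sum_j\ \sum_{t-p<t'\le t}x_{j,t'}\le m\quad\text{for all } t\in\mathcal T, \tag{2}$$

$$x_{j,t}\ge0\quad\text{for all } j,t. \tag{3}$$

We call the relaxation *exact* on an instance if its value equals the cost of an optimal schedule. Van den Akker et al. (2010) omit some variables that no left-aligned schedule uses. Exactness carries over to their version, and the examples in Sect. 5 use only variables that they keep.

**Definition 1** (Verma and Dessouky 1998; van den Akker et al. 2010) Job $J_i$ is *nested* in $J_j$ if $x_{j,t_1},x_{i,t_2},x_{j,t_3}>0$ for some $t_1<t_2<t_3$. A solution is *non-double-nested* if no two jobs are each nested in the other.

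**Definition 2** An *increment sequence* of $f$ is a sequence $g_s=f(x+s\ell)-f(x+(s-1)\ell)$, $s\in\mathbb Z$, where $x$ and $\ell>0$ are rational. We say that $f$ has *log-concave increments* if every increment sequence satisfies $g_s^2\ge g_{s-1}g_{s+1}$ for all $s$ and has no zero between two positive terms.

The property holds if $f$ is the integral of a log-concave function $\psi\ge0$. Indeed, $\psi(y)\psi(z+\ell)\le\psi(y+\ell)\psi(z)$ for $y\le z$, and we can integrate $y$ and $z$ over two consecutive intervals of length $\ell$. Thus it holds for capped tardiness and for $(x^+)^\alpha$ with $\alpha\ge1$. For $0<\alpha<1$ the inequality is strictly reversed when $0<y<z$, so the property fails. It holds for the unit step, whose increment sequences have one nonzero term.

**Lemma 1** *Let $f$ be left-continuous and piecewise linear with finitely many pieces. If $f$ has log-concave increments, then up to shifting and scaling it is tardiness, capped tardiness, or the unit step.*

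*Proof* If a sequence as in Definition 2 has two equal consecutive positive terms, then no term is larger. Hence, if some piece has slope $\sigma>0$, all increments are at most $\sigma\ell$ for small $\ell$. It follows that $f$ has no jumps and that all its positive slopes are equal. The pieces with positive slope are adjacent, since otherwise a zero would occur between positive terms. If no piece has positive slope, then $f$ has a single jump for the same reason. □

**Definition 3** A penalty function is *tame* if it is Hölder continuous on every bounded interval and, for integers $i$ and $k\ge1$, the value $f(i/k)$ can be computed to within $1/k$ in time polynomial in $|i|+k$.

Positive rational powers of $x^+$ are tame, and so are continuous, piecewise linear penalties with finitely many pieces and rational coefficients. Tameness is needed only in Sect. 6.

## 3 Rounding non-double-nested solutions

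Van den Akker et al. (2010) ask for a fast, exact way to turn a non-double-nested solution into a schedule, both for one machine and for $m$ machines. Systematic sampling (Madow 1949) provides one. The use of cumulative sums to choose time slots for equal-length jobs goes back to Brucker and Kravchenko (2008); see also Dürr and Hurand (2011).

An *entry* of $x$ is a pair $(j,t)$ with $x_{j,t}>0$. Two jobs *alternate* in a list of entries if the list has a subsequence of the form $i,j,i,j$.

**Lemma 2** *The entries of a non-double-nested solution can be sorted by nondecreasing time such that no two jobs alternate.*

*Proof* Let $s_j$ and $e_j$ be the times of the first and last entry of $J_j$. Rank the jobs by nonincreasing $e_j-s_j$, breaking ties in favor of fewer entries. At time $t$, first list the jobs with $s_j<t=e_j$ in reverse order of rank. List last the jobs with $s_j=t<e_j$, in order of rank. The other entries at time $t$ go in between.

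Take two jobs with at least two entries each. Name them such that $J_i$ is not nested in $J_j$ and, if neither is nested in the other, such that $J_i$ is ranked first. Suppose that an entry of $J_i$ is listed between two entries of $J_j$. Its time is $s_j$ or $e_j$, and by symmetry we may assume that it is $s_j$. Then $s_i=s_j$ and $J_j$ is ranked before $J_i$.

Since $J_i$ is not nested in $J_j$, its second entry is no earlier than $e_j$. The ranking now implies that $e_i=e_j$ and that both jobs have exactly two entries. Hence neither is nested in the other, which contradicts the naming. □

SAMPLING ALGORITHM

- Sort the entries as in Lemma 2.
- In this order, represent them by consecutive left-open, right-closed intervals of lengths $x_{j,t}$ that partition $(0,n]$.
- For a given $\theta\in(0,1]$, select the entries containing $\theta,\theta+1,\ldots,\theta+n-1$.

**Theorem 1** *If $x$ is feasible and non-double-nested, then every $\theta$ yields a feasible schedule on $m$ machines, and $x$ is the average of these schedules. If $x$ is also optimal, then $\theta=1$ yields an optimal schedule.*

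*Proof* The entries occurring in one constraint (2) cover an interval of length at most $m$, so at most $m$ of them are selected.

Consider the stretch from the first to the last entry of $J_j$. As no jobs alternate, it consists of all entries of some set of $k$ jobs. It therefore has length $k$ and contains $k$ selected entries. The other $k-1$ jobs have shorter stretches, and by induction each is selected once. Hence $J_j$ is selected once too.

Entry $(j,t)$ is selected for a set of values $\theta$ of measure $x_{j,t}$, which proves the claim on the average. Finally, the schedule for $\theta=1$ is also obtained for all slightly smaller $\theta$, so it has positive weight in this average. □

## 4 Penalties with log-concave increments

We now generalize the exchange argument of van den Akker et al. (2010). The additional ingredient is the classical fact that two translates of a log-concave sequence have a monotone ratio (see Karlin 1968).

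**Theorem 2** *Suppose that each pair of jobs with $d_i<d_j$ satisfies at least one of the following:*

- *$r_i\le r_j$, and $f$ has log-concave increments;*
- *$w_i\ge w_j$, and $f$ is convex.*

*Then the relaxation is exact for every $m$. Given the costs $c_j(t)$, an optimal schedule is found by solving the relaxation and one assignment problem.*

*Proof* Let $x$ be any feasible solution, sort its entries by time, and sample as above. The $n$ selected *times* depend only on $\theta$ and on the sums $\sum_jx_{j,t}$, and they respect the machine capacity. Let $A(\theta)$ be the minimum cost of assigning the jobs to these times subject to the release dates. We show that

$$\sum_j\sum_t c_j(t)x_{j,t}\ \ge\ \int_0^1A(\theta)\,d\theta. \tag{4}$$

For optimal $x$ this gives exactness. As in Theorem 1, it also shows that $A(1)$ is the optimum.

We first remove ties by a perturbation that is used only in the analysis. Choose $\ell$ such that all values $t-d_j$ are multiples of $\ell$, and put $g_s=f(s\ell)-f((s-1)\ell)$ for $|s|\le S$. Here $S$ is large enough to cover all these values and some positive increment. Let $s'$ be an index nearest to $s$ with $g_{s'}>0$, and for small $\varepsilon>0$ define

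$$\tilde g_s=g_{s'}\,\varepsilon^{|s-s'|}\,\bigl(1+\varepsilon(S+s)\bigr).$$

This sequence is positive. It is nondecreasing if $f$ is convex, and strictly log-concave if $f$ has log-concave increments. Number the jobs by nondecreasing due date and put $\tilde w_j=w_j+\varepsilon(n+1-j)$. For small $\varepsilon$ these weights are positive and distinct. The costs $\tilde c_j(t)=\tilde w_j\sum_{s\le(t-d_j)/\ell}\tilde g_s$ tend to $c_j(t)$ as $\varepsilon\to0$.

Let $\tilde x$ minimize the perturbed cost among the feasible solutions with the same sums $\sum_jx_{j,t}$ as $x$. For two jobs with $d_i\le d_j$, consider $h=\tilde c_i-\tilde c_j$. Its increments are $\tilde w_i\tilde g_s-\tilde w_j\tilde g_{s-e}$, where $e=(d_j-d_i)/\ell$. There are two cases.

- The due dates are equal, or the second condition holds. Then $h$ is strictly monotone. After renaming the two jobs if necessary, it is strictly decreasing.
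- The due dates differ and the first condition holds. Then $\tilde g_{s-e}/\tilde g_s$ is strictly increasing in $s$. Hence $h(t_2)>\min\{h(t_1),h(t_3)\}$ whenever $t_1<t_2<t_3$.

Suppose that $J_i$ is nested in $J_j$ in $\tilde x$, at times $t_1<t_2<t_3$. If $h(t_3)<h(t_2)$, then exchanging small parts of the jobs between $t_2$ and $t_3$ is feasible and lowers the cost. Otherwise we are in the second case and $h(t_1)<h(t_2)$. An exchange between $t_1$ and $t_2$ then lowers the cost, and it is feasible because $r_i\le r_j$.

Thus $\tilde x$ is non-double-nested. Theorem 1 gives (4) for the perturbed costs, and we let $\varepsilon\to0$. □

If the costs are only known to within $\eta$, we try all $O(n^2)$ different samples. By (4), the best one is optimal to within $O(n\eta)$.

## 5 Examples on which the relaxation fails

**Lemma 3** *If $f$ does not have log-concave increments, then the relaxation is not exact on some single-machine instance with four jobs and equally ordered dates.*

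*Proof* Take an increment sequence $g$, with step $\ell$, that violates Definition 2. There are indices $u$ and $v\ge u+2$ and a number $\sigma\ge0$ such that

$$g_{u+1}>\sigma g_u,\qquad g_{s+1}=\sigma g_s\ \ (u<s<v),\qquad g_{v+1}>\sigma g_v .$$

If there is a run of zeros between two positive terms, this holds with $\sigma=0$. Otherwise, let $v$ be the first index with $g_v^2<g_{v-1}g_{v+1}$ and put $\sigma=g_v/g_{v-1}$. Then $g_{s+1}\ge\sigma g_s$ for all $s<v$. We let $u$ be the last $s<v$ with strict inequality, which exists because $g$ starts with zeros.

Put $p=(v-u)\ell\ge2\ell$. Let $G(t)=f(x_0+t)$, where $x_0$ is the left end of the interval of $g_{u+1}$. Then $G(0)<G(\ell)$ and $G(p)<G(p+\ell)$. The jobs are given in Table 1.

**Table 1** An instance with equally ordered dates

| Job | Release date | Due date | Cost when started at $t$ |
|---|---|---|---|
| 1 | $0$ | $p+\ell-x_0$ | $w_1G(t-\ell)$ |
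| 2 | $\ell$ | $p+\ell-x_0$ | $w_2G(t-\ell)$ |
| 3 | $2p$ | $3p-x_0$ | $G(t-2p)$ |
| 4 | $2p$ | $3p+\ell-x_0$ | $(\sigma+\varepsilon)G(t-2p-\ell)$ |

Let $h(t)$ be the cost of $J_3$ minus the cost of $J_4$ when started at $t$. From $2p$ to $3p+\ell$ its increments are $g_{s+1}-(\sigma+\varepsilon)g_s$, for $s=u,\ldots,v$. The first and last stay bounded away from zero as $\varepsilon\downarrow0$, and both are positive. The others have a negative sum that tends to zero. For small $\varepsilon>0$ we thus have

$$\max\{h(2p),h(3p)\}<\min\{h(2p+\ell),h(3p+\ell)\}. \tag{5}$$

Let $V(t)$ be the minimum cost of assigning $J_3$ and $J_4$ to the start times $2p+t$ and $3p+t$. Schedule I starts $J_1$ at $0$ and $J_2$ at $p$, and then pays $V(0)$. Schedule II starts $J_2$ at $\ell$ and $J_1$ at $p+\ell$, and then pays $V(\ell)$. Choose $w_1$ with $w_1(G(p+\ell)-G(p))>V(\ell)$, and put

$$w_2=\frac{w_1(G(p)-G(-\ell))+V(\ell)-V(0)}{G(p-\ell)-G(0)}\ \ge\ w_1 .$$

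Then the two schedules have equal cost. If $J_1$ and $J_2$ are not the first two jobs, the later of them starts at time $3p$ or after. Compared with the schedule I or II that has them in the same order, their cost rises by more than $V(\ell)$. Hence I and II are optimal.

Now average I and II, and then give both halves at $2p$ and $3p$ to $J_3$ and both halves at $2p+\ell$ and $3p+\ell$ to $J_4$. By (5) this fractional solution is strictly cheaper. The gap persists if the weights are replaced by nearby rationals. □

**Lemma 4** *If $f$ is not convex, then the relaxation is not exact on some single-machine instance with two jobs of unit weight.*

*Proof* A monotone function that is midpoint convex on the rationals is convex. Hence there are rational $x$ and $\ell>0$ with $f(x-\ell)+f(x+\ell)<2f(x)$, and necessarily $x>0$. Put $p=x+\ell$, $(r_1,d_1)=(0,p+2\ell)$, and $(r_2,d_2)=(\ell,p+\ell)$. Both job orders cost $f(x)$. Starting half of each job at $r_j$ and half at $r_j+p$ costs $\frac12(f(x-\ell)+f(x+\ell))$. □

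**Theorem 3** *Let $f$ be a penalty function. The relaxation is exact on all single-machine instances*

- *with equally ordered dates if and only if $f$ has log-concave increments;*
- *with equal weights if and only if $f$ is convex;*
- *without complicating pairs if and only if $f$ has both properties.*

*Proof* Combine Theorem 2 with Lemmas 3 and 4, whose instances contain no complicating pair. □

The polynomial solvability of the second case already follows from Kravchenko and Werner (2009).

## 6 Hardness on a single machine

In this section $f$ is tame and does not have log-concave increments. We reduce from VERTEX COVER, which is $\mathcal{NP}$-complete (Karp 1972).

The idea is to fill most of the horizon with heavy jobs and to charge a toll for using a remaining slot. The toll decreases with time, and it is chosen such that each light job has two cheapest options: to start at once, or to wait for $M$ slots. For this we need an exponential curve that meets $f$ at two points and otherwise stays below $f$ over a long range. For $f(x)=x^++(x-1)^+$, a slightly convex exponential curve through $(0,0)$ and $(1,1)$ will do. We first show that every failure of log-concavity yields such a curve, up to a negligible error.

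### 6.1 Finding the curve

Take an increment sequence that violates Definition 2. If it has a zero between two positive terms, let $[y_1,y_2]$ be the interval of the zero, and let $y_0$ and $y_3$ be the outer endpoints of the intervals of the positive terms. In this case let $\Gamma$ be linear with a small positive slope.

Otherwise $g_s^2<g_{s-1}g_{s+1}$ for some $s$, and we let $y_0<y_1<y_2<y_3$ be the endpoints of these three intervals. Some positive geometric progression lies below $g$ at $s\pm1$ and above $g$ at $s$. It is the sequence of increments of a function $\Gamma$ for which $\log\Gamma'$ is affine.

In both cases $\varphi=f-\Gamma$ satisfies

$$\varphi(y_0)<\varphi(y_1)>\varphi(y_2)<\varphi(y_3).$$

These inequalities remain true when we multiply $\Gamma'(x)$ by $\exp(\eta_0x^2)$ for a small constant $\eta_0>0$, and we do so.

Let $z$ minimize $\varphi$ on $[y_1,y_3]$, so that $y_1<z<y_3$. Fix a value strictly between $\max\{\varphi(y_0),\varphi(z)\}$ and $\varphi(y_1)$, and let $y$ be the last point of $[y_0,y_1]$ at which $\varphi$ takes this value. Then

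$$f(y_0)<f(y),\quad f(z)<f(y_3),\quad \varphi\ge\varphi(z)\text{ on }[y,y_3],\quad \varphi(y_1)>\varphi(y). \tag{6}$$

Finally, put $\bar f(x)=f(\min\{x,y_3+1\})$. This function is at most $f$ and is Hölder continuous on all of $\mathbb R$. Below, asymptotic notation refers to $M\to\infty$, with constants that depend only on $f$.

**Lemma 5** *For every large integer $M$ there are points $a<b$ in $[y_0,y_3]$, a number $\mu$, and a function $\gamma$ with $\log\gamma'$ affine, such that $\mu$ and $p=(b-a)/M$ are at least $M^{-O(1)}$ and:*

(a) *$\gamma(a)=f(a)$ and $0\le f(b)-\gamma(b)\le\mu/(2M^4)$;*

(b) *$\bar f(a+sp)\ge\gamma(a+sp)+2\mu$ for $s=1,\ldots,M^2$, $s\ne M$;*

(c) *$f(a+x)-f(a)\ge\mu x$ for $0\le x\le p$, and $\gamma(a+p)-\gamma(a)\ge2\mu$;*

(d) *on $I=[a,a+M^2p]$, the function $\gamma$ increases by $o(1)$ and $\gamma'$ varies by a factor $1+o(1)$.*

*Proof* We first find $a$, $b$, and an auxiliary function $\Psi$ for which $\log\Psi'$ is quadratic with leading coefficient $\eta>0$. With $\mu=\eta\Psi'(a)p^3/20$, we require the following.

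- We have $\Psi\le\bar f$ on $I$, $\Psi(a)=f(a)$, and $f(b)-\Psi(b)\le\mu/(2M^4)$.
- On $I$ we have $\Psi'=(1+o(1))\Psi'(a)$, and both $\eta|I|^2$ and $\Psi'(a)|I|$ are $o(1)$.
- The numbers $\eta$, $\Psi'(a)$, and $b-a$ are at least $M^{-O(1)}$.

*Case 1: $f$ increases by at most $M^{-4}/2$ on some interval $[u,u+M^{-2}]\subseteq[y,z]$.*

Take $\Psi'(x)=M^{-2}\exp(x^2/M^3)$ and $Y=y_3+M(y_3-y_0)$. On $[y_0,Y]$ we have $\Psi'=(1+o(1))M^{-2}$, and $\Psi$ increases by $O(1/M)$. Let $b$ minimize $\bar f-\Psi$ on $[u,Y]$. Comparison with the point $u+M^{-2}$ gives

$$\Psi(b)-\Psi(u)\ \ge\ \bar f(b)-\bar f(u)+M^{-4}/2.$$

Hence $b-u\ge M^{-2}/4$. It also follows that $\bar f(b)\le f(z)+O(1/M)$, so $b<y_3$ by (6).

Add a constant to $\Psi$ to obtain $\Psi(b)=f(b)$. Then $f-\Psi$ is positive at $u$. It is negative at $y_0$, since $f(y_0)<f(y)\le f(b)$ and $\Psi$ increases by only $O(1/M)$. Let $a$ be its last zero in $[y_0,u]$. Then $\Psi\le\bar f$ on $[a,Y]\supseteq I$, and all requirements hold.

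*Case 2: there is no such interval.*

In this case we regard functions of $x$ as functions of the variable $\Gamma(x)$, and the words convex and affine refer to that variable. For $x\in[y,z]$, let $D(x)$ be the largest difference between $\varphi$ and its lower convex envelope on $[x,z]$. Equivalently, $D(x)$ is the largest height of $\varphi$ above a chord with endpoints in $[x,z]$. Thus $D$ is continuous, $D(z)=0$, and $D(y)>0$ by (6). Choose $x$ with $D(x)=\tau$, where $\tau=M^{-16}$.

The difference $\tau$ is attained at a point $v$ of an interval $[a,b']$ on which the envelope coincides with an affine function $\Lambda$, and at whose ends $\Lambda=\varphi$. The envelope has its minimum at $z$, so $\Lambda$ is nonincreasing. By (6), the inequality $\Lambda\le\varphi$ therefore extends from $[a,z]$ to $[a,y_3]$.

Put $\Psi=\Gamma+\Lambda$. Then $\Psi'=\sigma\Gamma'$ for a constant $\sigma\le1$. Moreover, $\Psi\le f$ on $[a,y_3]$, with equality at $a$ and $b'$. Since $f$ is nondecreasing, we have $\sigma\ge0$ and

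$$\Psi(b')=f(b')\ge f(v)=\Psi(v)+\tau\ge\Psi(a)+\tau .$$

Hence both $\sigma$ and $b'-a$ are $\Omega(\tau)$.

Put $b=\min\{b',a+M^{-2}\}$. Then $|I|\le1/M$ and $I\subseteq[a,y_3]$, so only the bound on $f(b)-\Psi(b)$ remains to be checked. If $b=b'$, this difference is zero. Otherwise it is at most $\tau$, and $p=M^{-3}$. As we are not in Case 1, we then have $\Psi(b)-\Psi(a)\ge M^{-4}/2-\tau$. Thus $\Psi'(a)=\Omega(M^{-2})$ and $\mu=\Omega(M^{-11})$, which gives $\tau\le\mu/(2M^4)$.

*Construction of $\gamma$.* For $\xi\in[a,b]$, put $Q(t)=(t-\xi)(t-b)$ and define

$$\gamma(a)=\Psi(a),\qquad \gamma'(t)=\Psi'(t)\exp(-\eta Q(t)).$$

Then $\log\gamma'$ is affine. We have $\gamma(b)\ge\Psi(b)$ for $\xi=a$ and $\gamma(b)\le\Psi(b)$ for $\xi=b$, so we can choose $\xi$ with $\gamma(b)=\Psi(b)$. Statements (a), (c), and (d) now follow from the requirements on $\Psi$.

On $I$ we have $(\Psi-\gamma)'=(1+o(1))\,\eta\Psi'(a)Q$, and $\Psi-\gamma$ vanishes at $a$ and $b$. A point $x=a+sp$ as in (b) has distance at least $p$ from both. There are three possibilities, and in each of them $Q$ has constant sign on the range of integration.

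- If $x\le\xi$, then $\int_a^xQ\ge\int_a^x(x-t)^2dt\ge p^3/3$.
- If $\xi<x<b$, then $-\int_x^bQ\ge\int_x^b(t-x)(b-t)\,dt\ge p^3/6$.
- If $x>b$, then $\int_b^xQ\ge\int_b^x(t-b)^2dt\ge p^3/3$.

Hence $\Psi(x)-\gamma(x)\ge(1-o(1))\,\eta\Psi'(a)p^3/6\ge2\mu$, which proves (b). □

The next lemma collects all that the reduction needs to know about $f$. Given numbers $a,c,\rho,\mu$, we write

$$F(x)=f(a+x)-f(a),\qquad P_s=c\sum_{i=0}^{s-1}\rho^i,\qquad \varepsilon=\mu/M^4,\qquad W=2M^2/\mu .$$

**Lemma 6** *For large $M$ one can compute, in time polynomial in $M$, a rational $a$ and positive rationals $p,c,\rho,\mu,\Delta,\delta_1,\ldots,\delta_4$, of absolute value $O(1)$ and with a common denominator $M^{O(1)}$, such that*

$$F(sp-\Delta)\ge P_s+\mu\qquad(1\le s\le M^2,\ s\ne M), \tag{7}$$

$$F(Mp-\Delta)\ge P_M-\varepsilon,\qquad F(Mp+\Delta)\le P_M+\varepsilon, \tag{8}$$

$$\delta_1+\cdots+\delta_4\le\Delta<p,\qquad WF(\Delta)\le\varepsilon, \tag{9}$$

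$$F(\delta_i)\ge2F(\delta_{i+1})\quad(i=1,2,3),\qquad F(\delta_4)\ge\mu\delta_4/2, \tag{10}$$

$$\tfrac12\le\rho^s\le2\quad(0\le s\le M^2),\qquad c\ge\mu,\qquad P_{M^2}\le1. \tag{11}$$

*Proof* Start with the real numbers of Lemma 5, and choose $c$ and $\rho$ such that $P_s=\gamma(a+sp)-\gamma(a)$. Put $\Delta=M^{-\kappa_0}$ and $\delta_i=M^{-\kappa_i}$, where the integer constants $\kappa_0<\cdots<\kappa_4$ are chosen large in turn.

Hölder continuity, together with (a) and (b), gives (7)–(9). For $0\le x\le p$ we have $\mu x\le F(x)=O(x^\beta)$, where $\beta>0$ is the Hölder exponent, and this gives (10). Statements (c) and (d) give (11).

All these inequalities hold with slack at least $M^{-O(1)}$, even with $\bar f$ in place of $f$. The two functions differ only at arguments occurring in (7), where $f\ge\bar f$ suffices. Since $\bar f$ is Hölder continuous, half of the slack remains after we round $a,p,c,\rho,\mu$ to multiples of $M^{-\kappa}$, for a large constant $\kappa$. There are polynomially many candidates for these five numbers. We test each of them, evaluating $f$ to within a small fraction of the guaranteed slack. □

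### 6.2 The instance

Let a graph with vertices $1,\ldots,q$ and edges $e_1,\ldots,e_k$ be given, together with a bound $K\le q$ on the size of the cover. Put $B=4k+4$. Apply Lemma 6 with the smallest admissible $M\ge\max\{(q+1)B,64\}$.

We use $H=(k+2)M\le M^2$ *positions* $0,\ldots,H-1$, arranged in rows $0,\ldots,k+1$ of $M$ consecutive positions each. Position $s$ corresponds roughly to start time $sp$. Its *price* is $\pi_s=P_H-P_s$, and we put $\pi_s=0$ for $s\ge H$. By (11), $\mu/2\le\pi_s\le1$ for $s<H$. Furthermore,

$$\pi_h-\pi_s=\rho^hP_{s-h}\qquad(h\le s\le H). \tag{12}$$

Every job has a position as its *home*, and different jobs have different homes. Hence $n\le M^2$. We put $\nu=\mu/(4M)$, so that $2\varepsilon n\le\nu/8$.

*Light jobs.* For each vertex $v$ there are light jobs $(v,0),\ldots,(v,k)$. Job $(v,i)$ has home $h=iM+b(v,i)$ and weight $\rho^h$, where $b(v,0)=vB$ and

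$$b(v,i)=b(v,i-1)+\begin{cases}-2&\text{if $v$ is the smaller endpoint of $e_i$},\\ +2&\text{if $v$ is the larger endpoint of $e_i$},\\ 0&\text{otherwise.}\end{cases}$$

We call position $h$ the *near slot* of this job and position $h+M$ its *far slot*. Any two slots are at least two positions apart. Slots of different vertices or different rows are at least four apart.

*Shared and private slots.* If $v\notin e_i$, then the far slot of $(v,i-1)$ equals the near slot of $(v,i)$. Such a slot is *shared*, and all other slots are *private*. If $e_i=\{u,v\}$ with $u<v$, then row $i$ has four private slots. From left to right they are:

1. the near slot of $(u,i)$;
2. the far slot of $(u,i-1)$;
3. the far slot of $(v,i-1)$;
4. the near slot of $(v,i)$.

We give these slots the *shortages* $\delta_1,\delta_2,\delta_3,\delta_4$, respectively. The positions from the first of them through the position just after the fourth form a *block*. Each slot in row $0$ or row $k+1$ gets shortage $\delta_1$ and forms a block together with the next position. We denote the shortage of a private slot $s$ by $\delta(s)$.

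*Heavy jobs.* Each position that is not a slot is the home of a heavy job. If $s$ is a private slot, the job with home $s+1$ is its *collector*. The collector has weight $(\pi_s+\nu)/F(\delta(s))$ if $s$ is in row $0$, and weight $\pi_s/F(\delta(s))$ otherwise. All other heavy jobs have weight $W$. By (9), each collector has weight at least $(\mu/2)W/\varepsilon\ge W$.

*Dates.* If $s$ lies in a block, let $t_s$ be $sp$ minus the total shortage of the private slots that precede $s$ in this block. Otherwise let $t_s=sp$. Thus $sp-\Delta\le t_s\le sp$. Inside a block, $t_{s+1}-t_s$ equals $p-\delta(s)$ if $s$ is a private slot, and $p$ otherwise.

The job with home $h$ has $r_j=t_h$ and $d_j=r_j+p-a$. If $S_j$ denotes the start time of $J_j$, then the objective equals

$$f(a)\sum_jw_j+\sum_jw_jF(S_j-r_j).$$

We call the second sum the *net cost*. All its terms are nonnegative. Finally, let $Z$ be the total price of all near slots minus the total price of all shared slots, so that $0\le Z\le M^2$.

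### 6.3 Correctness

**Lemma 7** *If the graph has a vertex cover of size at most $K$, then some schedule has net cost at most $Z+\nu(K+\frac18)$.*

*Proof* Put each heavy job at its home. Put the light jobs of the vertices in the cover in their near slots, and all other light jobs in their far slots. Each shared slot receives exactly one job. No two consecutive private slots of a block are both used: for the middle pair this follows from the covering property, and for the outer pairs it is immediate.

Process the jobs in order of position, starting the job in position $s$ as early as possible but not before $t_s$. By induction it starts no later than $sp$. We call the amount by which its start exceeds $t_s$ its *delay*; this is at most $\Delta$.

A job in the first position of a block has no delay. The collector of an unused slot has no delay either, and neither do the jobs after it, up to and including the next private slot. Hence a job in a private slot $s$ starts at $t_s$. Its collector then has delay $\delta(s)$ and pays $\pi_s$, plus $\nu$ in row $0$. The collectors of unused slots pay nothing. Each other heavy job pays at most $WF(\Delta)\le\varepsilon$.

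A light job with home $h$ that is placed in slot $s$ pays at most $\pi_h-\pi_s+2\varepsilon$. This follows from (9) if $s=h$, and from (8) and (12) if $s=h+M$. When we add up, the prices of the used private slots cancel. The total is at most $Z+\nu K+2\varepsilon n$. □

**Lemma 8** *If some schedule has net cost at most $Z+\nu(K+\frac12)$, then the graph has a vertex cover of size at most $K$.*

*Proof* Assign $J_j$ to position $\lfloor(S_j+\Delta)/p\rfloor$, where we now allow positions $H$ and beyond. Different jobs get different positions, no job is placed before its home, and a job in position $s$ starts no earlier than $sp-\Delta$.

A heavy job that is not at its home pays at least $WF(p-\Delta)\ge W\mu=2M^2$, which is too much. Hence all heavy jobs are at home, and each light job is in a slot or in a position $s\ge H$.

Consider a light job with home $h$ in position $s$. If $s\in\{h,h+M\}$, it pays at least $\pi_h-\pi_s-2\varepsilon$, by (8) and (12). Otherwise it pays at least $\pi_h-\pi_s+\mu/2$. To see this, apply (7) and (12) to position $\min\{s,H\}$, noting that $H-h>M$.

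Next, consider a used private slot $s$. The heavy job with home $s-1$ starts no earlier than $t_{s-1}=t_s-p$, so the job in $s$ starts no earlier than $t_s$. The collector of $s$ therefore has delay at least $\delta(s)$. It pays at least $\pi_s$, plus $\nu$ in row $0$.

Let $R$ be the number of used slots in row $0$. Adding these bounds, we find that the net cost is at least

$$Z-\nu/8+\nu R. \tag{13}$$

This bound rises by at least $\mu/2$ if a light job is outside its two slots, or if a shared slot is unused. Since $\mu/2=2M\nu>\nu(K+1)$, neither happens.

Suppose that two consecutive private slots $s<s'$ of a block are both used. Each position between them is the home of a heavy job or a shared slot, so it is occupied. The delay caused at $s$ is therefore passed on, and the collector of $s'$ has delay at least $\delta(s)$. By (10) it pays at least $2\pi_{s'}$ instead of $\pi_{s'}$. This again raises (13) by at least $\mu/2$, so it does not happen either.

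Let $X$ be the set of vertices $v$ for which $(v,0)$ is in its near slot. By (13), $|X|=R\le K$. If $(v,i-1)$ is in its far slot, then so is $(v,i)$, because the near slot of $(v,i)$ is either that same slot or a consecutive private slot. Hence all jobs of a vertex outside $X$ are in their far slots. If both endpoints of $e_i$ were outside $X$, then the second and third private slots of row $i$ would both be used. Thus $X$ is a vertex cover. □

**Theorem 4** *Let $f$ be a tame penalty function that does not have log-concave increments. Then $1|r_j,p_j=p|\sum w_jf(C_j-d_j)$ with rational data is strongly $\mathcal{NP}$-hard, even if $d_j-r_j$ is the same for all jobs. It remains so if the optimum need only be determined to within an additive error of one.*

*Proof* By Lemmas 7 and 8, the optimal net costs of yes-instances and no-instances are separated by a gap of $3\nu/8\ge M^{-O(1)}$. By (10) and (11), all weights lie between $\frac12$ and $M^{O(1)}$.

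Replace the weights by rationals with a common, polynomially bounded denominator and relative error at most $\nu/(100M^2)$. These can be computed in polynomial time because $f$ is tame. The net cost of each schedule changes by at most this relative error, so a gap of at least $\nu/4$ remains. The constant $f(a)\sum_jw_j$ can be computed to within $\nu/100$.

Multiplying by a polynomially bounded integer makes the weights integral and the gap larger than ten. A common shift makes all dates nonnegative. All numerators and denominators are polynomial in the size of the graph. □

**Corollary 1** *On a single machine with equal-length jobs and equally ordered dates, the following objectives are strongly $\mathcal{NP}$-hard:*

- *$\sum w_jT_j^\alpha$, where $T_j=(C_j-d_j)^+$, for every rational $\alpha$ with $0<\alpha<1$;*
- *$\sum w_jf(C_j-d_j)$, for every continuous, piecewise linear penalty function with finitely many pieces and rational coefficients that is not a shifted and scaled version of tardiness or capped tardiness.*

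*Proof* Apply Theorem 4, using Lemma 1 and the remarks before it. □

In contrast, Theorem 2 applies to both ends of the range of exponents, which are late jobs and tardiness, and to every $\alpha>1$.

## 7 Conclusion and further research

We have determined the penalty functions to which the results of van den Akker et al. (2010) extend. For equally ordered dates, the time-indexed relaxation is always exact precisely when the increments are log-concave. Among the left-continuous, piecewise linear penalties with finitely many pieces, this leaves only the three types that these authors studied. For tame penalties, no polynomial-time algorithm can go further, even on one machine, unless $\mathcal P=\mathcal{NP}$.

Three questions remain. The first concerns penalties with jumps, such as a fixed charge plus tardiness: Lemma 3 shows that the relaxation fails, but Theorem 4 does not apply. The second is for which $f$ the problem stays hard if every job can be on time, that is, if $d_j\ge r_j+p$. The third concerns instances without complicating pairs when $f$ has log-concave increments but is not convex. Lemma 4 shows that the relaxation fails there, yet the weighted number of late jobs can still be minimized on one machine by dynamic programming.
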